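# Convex Optimization via Layered Shifting

Claude

*Autonomous unpublished manuscript*

## Preface

Half-space shifting guides a simple control system toward a solution of a convex program. It needs no Lagrange multipliers, and the objective at its approximate solutions never exceeds the optimal value. This paper asks how small the constraint discrepancy can be made while both properties are kept, if the cost is the number of products with the constraint matrix.

## Abstract

A convex function $J$ is minimized over a convex compact set $M\subset\mathbf R^n$ subject to a system $Fx=b$ solvable in $M$. A bound $|Fu-b|\le K_F$ on $M$ is known. In $k$ steps, Kryazhimskii's half-space shifting finds a point with $J$ not above the optimal value and discrepancy at most $K_Fk^{-1/2}$. We describe a feedback with memory that uses a prescribed number $k$ of products with $F$ and $F^T$, keeps the exact inequality for $J$, and has discrepancy
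$$O\big(K_F\min\{k^{-1/2},\ \sqrt n\,k^{-3/2}\}\big).$$
If $M$ is the convex hull of $N\ge2$ given points, $\sqrt n$ can be replaced by $\ln N$. The constants are absolute, and no constraint qualification is assumed. Only products are counted: the auxiliary convex problems, which are larger and more numerous than for half-space shifting, are solved exactly. For $k$ up to a constant multiple of $n/\ln n$, no deterministic method improves the displayed bound for all $M$ by more than a factor of order $\sqrt{\ln n}$.

**Key words:** convex programming, feedback control, constraint aggregation, matrix-vector complexity.

**AMS subject classification:** 90C25, 90C60, 93B52.

## 1 Approach

### 1.1 Problem: Setting and Assumptions

The problem is
$$\text{minimize } J(x),\qquad x\in M,\qquad Fx=b. \tag{1.1}$$
The function $J$ is convex on $\mathbf R^n$, the set $M$ is convex and compact, and $F$ is an $r\times n$ matrix. We assume that (1.1) is feasible and write $J^0$ for its optimal value. A constant $K_F>0$ is given such that
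$$|Fu-b|\le K_F\qquad(u\in M),$$
where $|\cdot|$ is the Euclidean norm.

A method knows $J$, $M$, $b$ and $K_F$, and learns about $F$ through products $Fx$ and $F^Ty$. Its cost is the number of these products. All other computations are exact and are not counted.

Given $\delta>0$ and a list of controls in $M$, the *$\delta$-trajectory* $x_\delta(\cdot)$ starts at $0$ and moves with the $l$-th control as its velocity on $[(l-1)\delta,l\delta]$. Solutions are approximated by the ratios $x_\delta(t)/t$.

Kryazhimskii's half-space shifting [1] chooses the control at a grid time $t$ by minimizing $J(u)$ over all $u\in M$ with $(Fx_\delta(t)-tb)^T(Fu-b)\le0$. Its accuracy is given by [1, Lemma 2.4 and Theorem 2.2]:
$$J(x_\delta(t)/t)\le J^0,\qquad |Fx_\delta(t)/t-b|^2\le K_F^2\,\delta/t. \tag{1.2}$$
Each step takes one product with $F$ and one with $F^T$. After $k$ steps the discrepancy is at most $K_Fk^{-1/2}$.

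### 1.2 Outline of the Method

In $64m$ steps we generate $m$ controls for which (1.2) holds with $K_F$ replaced by $K_F\min\{1,10\sqrt n/m\}$ (Theorem 2.1 and Corollary 2.1). Section 3 shows that the resulting bound is nearly sharp for deterministic methods when $m$ is at most a constant multiple of $n/\ln n$.

As in constraint aggregation (Ermoliev, Kryazhimskii and Ruszczyński [2]), past discrepancies are used to combine the equations $Fx=b$ into fewer ones. We minimize $J$ under the aggregated equations over a nested family of convex sets, the *layers*, and take a weighted mean of the minimizers as the control. A small discrepancy gives a useful control. A large discrepancy raises the minimal values of $J$ on the layers. One potential measures both kinds of progress, so no search for $J^0$ is needed.

Level-set methods (Aravkin et al. [3]) also achieve $J\le J^0$. With an accelerated inner method, they reach discrepancy $\varepsilon$ in about $1/\varepsilon$ products, times a logarithm depending on the data. Bisection gives a similar count with a positive tolerance in $J$ (Zhang et al. [4]).

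The exponent $3/2$ is known for problems without a second objective. Karmarkar, O'Carroll and Sidford [5, 6] solve bilinear games on a ball and a simplex, in [6] with $\varepsilon^{-2/3}$ products up to logarithms. This covers (1.1) with $J=0$ on a simplex, and it is the closest earlier work. Kornowski and Shamir [7] give a nearly matching lower bound for those games. Ouyang [8] and Loginov et al. [9] minimize convex quadratics on an $\ell_1$ ball at the rate $k^{-3}$, measured by the Euclidean smoothness constant.

What is added here is an arbitrary convex objective, with $J\le J^0$ exactly and no loss in the rate, on an arbitrary convex compact set. The lower bound for this whole class, in terms of $K_F$ and $n$, is also added.

### 1.3 Gauges

The layers are built from the following data:

- a convex compact set $P$ and an affine map $\pi$ of $P$ onto $M$;
- a continuous convex function $\Omega:P\to[0,1]$;
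- for each unit vector $e\in\mathbf R^r$, a continuous convex function $q_e\ge0$ on $P$, computable from $e$ and $F^Te$.

Write $J(p)=J(\pi(p))$, $G(p)=F\pi(p)-b$, and
$$\Delta(p',p)=\frac{\Omega(p')+\Omega(p)}2-\Omega\Big(\frac{p'+p}2\Big).$$
These data form a *gauge for $k$ steps with constant $\Lambda>0$* if, for all $p,p'\in P$,
$$\sum_j q_{e_j}(p)\le1\quad\text{for every orthonormal system of at most } k \text{ vectors } e_j, \tag{1.3}$$
$$e^T\big(G(p')-G(p)\big)\le\Lambda\big(\Delta(p',p)+q_e(p)\big)\quad\text{for every unit vector } e. \tag{1.4}$$

**Remark 1.1** The functions $q_e$ charge each step for the part of $F$ that it uncovers. This idea comes from the Frobenius norm accounting in [5, 6]. In Lemma 1.2 it takes the form of a second-order penalty, as in Cesa-Bianchi, Mansour and Stoltz [10].

**Lemma 1.1** *For every $M$ and $k$ there is a gauge with $\Lambda=K_F\sqrt n$.*

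**Proof.** The case of a single point is trivial. Passing to the affine hull, which can only lower $n$, we assume that $M$ has interior points.

We use the optimal design of Kiefer and Wolfowitz [11]. Put $\hat u=(u,1)$. Choose a probability measure $\xi$ on $M$ that maximizes the determinant of $\Sigma=\int\hat u\hat u^Td\xi$. These matrices form a convex compact set containing a nonsingular matrix. Differentiating $\ln\det((1-t)\Sigma+t\hat u\hat u^T)$ at $t=0$ gives $\hat u^T\Sigma^{-1}\hat u\le n+1$ on $M$. In terms of the mean $\bar u$ and covariance $C$ of $\xi$, this reads $(u-\bar u)^TC^{-1}(u-\bar u)\le n$.

Let $P=M$, let $\pi$ be the identity, and put
$$\Omega(u)=\frac{(u-\bar u)^TC^{-1}(u-\bar u)}n,\qquad q_e=\frac{e^TFCF^Te}{K_F^2}.$$
Condition (1.3) follows from
$$\operatorname{tr}FCF^T=\int|F(u-\bar u)|^2d\xi\le\int|Fu-b|^2d\xi\le K_F^2.$$
We have $(u'-u)^TC^{-1}(u'-u)=4n\Delta(u',u)$. The Cauchy–Schwarz inequality therefore gives
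$$e^TF(u'-u)\le2K_F\sqrt{n\,q_e\,\Delta(u',u)}\le K_F\sqrt n\,\big(\Delta(u',u)+q_e\big).\qquad\square$$

**Lemma 1.2** *If $M$ is the convex hull of given points $a_1,\dots,a_N$, $N\ge2$, then for every $k$ there is a gauge with $\Lambda=8K_F\ln N$.*

**Proof.** Let $P$ be the probability simplex in $\mathbf R^N$ and $\pi(p)=\sum p_la_l$. With $f_l=e^T(Fa_l-b)$, put
$$\Omega(p)=1+\frac{\sum p_l\ln p_l}{\ln N},\qquad q_e(p)=\frac{\sum p_lf_l^2}{K_F^2}.$$
Bessel's inequality, applied to each $Fa_l-b$, gives (1.3).

Let $d_l=\sqrt{p'_l}-\sqrt{p_l}$. Use $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ with $t=(p'_l-p_l)/(p'_l+p_l)$, omitting indices with $p'_l=p_l=0$. This gives
$$\Delta(p',p)\ln N\ge\frac14\sum\frac{(p'_l-p_l)^2}{p'_l+p_l}\ge\frac14\sum d_l^2.$$
Since $p'_l-p_l=2\sqrt{p_l}\,d_l+d_l^2$ and $|f_l|\le K_F$,
$$\sum f_l(p'_l-p_l)\le K_Fq_e(p)+2K_F\sum d_l^2\le8K_F\ln N\,\big(q_e(p)+\Delta(p',p)\big).\qquad\square$$

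## 2 Solutions

### 2.1 Layered Shifting

Fix an integer $m\ge1$ and a gauge for $k=64m$ steps. Put
$$\rho=2/m,\qquad\theta=5\Lambda/m.$$
Call a control $u\in M$ *quiet* if $|Fu-b|\le2\theta$.

Before step $i=1,\dots,k$, the controls $u_j$ and vectors $e_j$ with $j<i$ are known. Each $e_j$ is a unit vector or zero, and we set $q_0=0$. The *layered shifting* feedback chooses $u_i$ as follows.

**Layers.** Let
$$P_i=\{p\in P:\ e_j^TG(p)=0\ \ (j<i)\},\qquad\Phi_i=\Omega+\sum_{j<i}q_{e_j}.$$
For integers $s\ge1$, define
$$\ell_i(s)=\min\{J(p):\ p\in P_i,\ \Phi_i(p)\le s\rho\}. \tag{2.1}$$
Let $p_i(s)$ be a minimizer. If the feasible set is empty, or if $s\le0$, put $\ell_i(s)=\infty$.

**Counts.** If $\ell_i(s)<\infty$, let $B_i(s)$ be the number of indices $j<i$ for which $u_j$ is quiet and $J(u_j)\le\ell_i(s)$. Otherwise put $B_i(s)=\infty$. We use the convention $1/\infty=0$.

**Weights.** Let $\nu$ be the number below $\min_{1\le s\le2m}(s+B_i(s))$ for which
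$$\sum_{s=1}^{2m}h_s^{-2}=1,\qquad h_s=s+B_i(s)-\nu. \tag{2.2}$$
In particular, $h_0=\infty$. Put
$$v_s=\frac1{h_s}-\frac1{h_s+1},\qquad w_s=\frac1{h_s}-\frac1{h_{s-1}+1}.$$
Let $\sigma$ be the least index with $v_1+\dots+v_\sigma\ge1/16$, and put
$$S=\{s:\ \sigma\le s\le2m,\ w_s>0\},\qquad W=\sum_{s\in S}w_s.$$
The quantities $\nu,h_s,v_s,w_s,\sigma,S,W$ refer to the current step.

**Control.** Take
$$u_i=\pi\Big(\frac1W\sum_{s\in S}w_s\,p_i(s)\Big),\qquad z_i=Fu_i-b. \tag{2.3}$$
Put $e_i=z_i/|z_i|$, or $e_i=0$ if $z_i=0$, and compute $F^Te_i$.

After the last step, *retain* the $m$ quiet controls with the smallest values of $J$. The quantities $\ell_i$ and $B_i$ are also defined for $i=k+1$.

**Remark 2.1** A step takes one product with $F$ and one with $F^T$. It also solves up to $m$ problems (2.1), each with at most $i-1$ aggregated equations and one added convex inequality. Half-space shifting solves one smaller problem per step. No saving in arithmetic operations is claimed.

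**Lemma 2.1** *The steps are well defined, and the following assertions hold.*

1) *The discrepancies $z_j$ are pairwise orthogonal, and $\ell_i(s)=\ell_i(m)\le J^0$ for $s\ge m$.*

2) *Both $\ell_i(s)$ and $B_i(s)$ are nonincreasing in $s$ and nondecreasing in $i$. If $\ell_{i+1}(s')\ge\ell_i(s)$, then $B_{i+1}(s')\ge B_i(s)$.*

3) *We have $h_s\ge1$ for $1\le s\le2m$, and $W\ge3/16$. Every $s\in S$ satisfies $s\le m$ and $\ell_i(s)<\ell_i(s-1)$. Moreover, $J(u_i)\le\ell_i(\sigma)$.*

**Proof.** Argue by induction on $i$. If the earlier discrepancies are orthogonal, (1.3) gives $\Phi_i\le2=m\rho$ on $P$. The set $P_i$ contains a preimage of a solution of (1.1). Hence $\ell_i(s)=\ell_i(m)\le J^0$ for $s\ge m$. Assertion 2 follows from the definitions, since $P_{i+1}\subset P_i$ and $\Phi_{i+1}\ge\Phi_i$.

The count $B_i(m)$ is finite. The sum in (2.2) therefore increases from $0$ to $\infty$ on the admissible range of $\nu$, so $\nu$ exists and is unique. Equation (2.2) gives $h_s\ge1$. Thus $v_s\ge h_s^{-2}/2$ and $\sum v_s\ge1/2$, so $\sigma$ exists.

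By assertion 2, $h_s\le h_{s-1}+1$, so $w_s\ge0$. The inequality $w_s>0$ means that $B_i(s)<B_i(s-1)$. This forces $\ell_i(s)<\ell_i(s-1)$ and $s\le m$. In particular, $p_i(s)$ exists for $s\in S$.

Minimality of $\sigma$ gives
$$\sum_{s=\sigma}^{2m}v_s\ge\frac12-\frac1{16},\qquad\frac1{(h_{\sigma-1}+1)^2}\le v_{\sigma-1}\le\frac1{16}.$$
By telescoping,
$$W=\sum_{s=\sigma}^{2m}v_s+\frac1{h_{2m}+1}-\frac1{h_{\sigma-1}+1}\ge\frac12-\frac1{16}-\frac14=\frac3{16}.$$
Each point averaged in (2.3) lies in $P_i$ and has $J\le\ell_i(\sigma)$. The same holds for the mean. Hence $J(u_i)\le\ell_i(\sigma)$, and $z_i$ is orthogonal to all earlier discrepancies. $\square$

### 2.2 Accuracy Estimates

If the new equation is strongly violated at a minimizer, the optimal values move across several layers.

**Lemma 2.2** *Let $s\in S$, and let $\mu\ge1$ be an integer with $e_i^TG(p_i(s))>\mu\theta$. Then*
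$$\ell_{i+1}(s+\mu)\ge\ell_i(s-\mu). \tag{2.4}$$
*Moreover, $s+\mu\le2m$.*

**Proof.** Suppose that (2.4) fails. Write $q=q_{e_i}$ and $p'=p_i(s)$. There is a point $p\in P_{i+1}$ with
$$\Phi_i(p)+q(p)\le(s+\mu)\rho,\qquad J(p)<\ell_i(s-\mu).$$
By Lemma 2.1, $J(p')<\ell_i(s-1)\le\ell_i(s-\mu)$. Thus both $p$ and the midpoint $p''=(p+p')/2$ belong to $P_i$ and have $J<\ell_i(s-\mu)$. It follows that
$$\Phi_i(p)\ge(s-\mu)\rho,\qquad\Phi_i(p'')\ge(s-\mu)\rho.$$
For $s>\mu$ this comes from (2.1), and for $s\le\mu$ from $\Phi_i\ge0$.

The first of these inequalities gives $q(p)\le2\mu\rho$. Since $\Phi_i-\Omega$ is convex, the second gives
$$\Delta(p',p)\le\frac{\Phi_i(p')+\Phi_i(p)}2-\Phi_i(p'')\le\frac32\mu\rho-\frac{q(p)}2.$$
Hence $\Delta(p',p)+q(p)\le\frac52\mu\rho$. Now $e_i^TG(p)=0$, so (1.4) yields
$$e_i^TG(p')\le\tfrac52\Lambda\mu\rho=\mu\theta.$$
This contradicts the assumption and proves (2.4).

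If $\mu\ge m$, then $s-\mu\le0$ and $s+\mu\ge m$. The right side of (2.4) would be infinite and the left side finite. Hence $\mu<m$ and $s+\mu\le2m$. $\square$

Introduce the potential
$$\Psi_i=\max_{\nu'}\Big\{\nu'-\sum_{s=1}^{2m}\frac1{s+B_i(s)-\nu'}\Big\},$$
where $\nu'$ ranges below $\min_{1\le s\le2m}(s+B_i(s))$. The maximized function is concave. By (2.2), its maximum is attained at $\nu$.

**Remark 2.2** Potentials of this form appear in bandit algorithms (Audibert and Bubeck [12]) and in the barrier method of Batson, Spielman and Srivastava [13].

**Lemma 2.3** *For $i=1,\dots,k$, we have $\Psi_{i+1}\ge\Psi_i+1/16$.*

**Proof.** Put $h'_s=s+B_{i+1}(s)-\nu\ge h_s$. Taking $\nu'=\nu$ in the definition of $\Psi_{i+1}$ gives
$$\Psi_{i+1}-\Psi_i\ge D,\qquad D=\sum_{s=1}^{2m}\Big(\frac1{h_s}-\frac1{h'_s}\Big).$$
All terms of $D$ are nonnegative.

Suppose first that $u_i$ is quiet. For $s\le\sigma$ we have $J(u_i)\le\ell_i(\sigma)\le\ell_{i+1}(s)$, so $h'_s\ge h_s+1$. Hence $D\ge v_1+\dots+v_\sigma\ge1/16$.

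Now let $|z_i|>2\theta$. For $s\in S$, let $\mu_s$ be the least nonnegative integer with $e_i^TG(p_i(s))\le(\mu_s+1)\theta$. By (2.3),
$$2\theta W<|z_i|\,W=\sum_{s\in S}w_s\,e_i^TG(p_i(s))\le\theta\sum_{s\in S}w_s(\mu_s+1).$$
Therefore
$$\sum_{s\in S}w_s\mu_s\ge W\ge\frac3{16}. \tag{2.5}$$
Whenever $\mu_s\ge1$, Lemmas 2.2 and 2.1 give $s+\mu_s\le2m$ and
$$B_{i+1}(s+d)\ge B_i(s-\mu_s)\ge B_i(s-1)\qquad(0\le d\le\mu_s). \tag{2.6}$$

*Case 1: $\mu_s\le2h_s$ for all $s\in S$.* Let $\varphi(x)=1/(x(x+1))$. Telescoping gives
$$D=\sum_{t=1}^{2m}\ \sum_{B_i(t)<j\le B_{i+1}(t)}\varphi(t+j-1-\nu),\qquad w_s=\sum_{B_i(s)<j\le B_i(s-1)}\varphi(s+j-1-\nu).$$
For $s\in S$, consider the pairs
$$(t,j)=(s+d,j),\qquad0\le d<\mu_s,\quad B_i(s)<j\le B_i(s-1).$$
They all occur in the sum for $D$, by (2.6) and the inequality $B_i(s+d)\le B_i(s)$. Different $s$ have disjoint ranges of $j$, so no pair is used twice.

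For these $j$, the number $x=s+j-1-\nu$ is at least $h_s$. Hence $\varphi(x+d)\ge\varphi(x)\,h_s^2/(h_s+d)^2$. Also,
$$\sum_{d=0}^{\mu_s-1}\frac{h_s^2}{(h_s+d)^2}\ge\int_0^{\mu_s}\frac{h_s^2\,dy}{(h_s+y)^2}=\frac{h_s\mu_s}{h_s+\mu_s}\ge\frac{\mu_s}3.$$
Together with (2.5), this gives $D\ge\frac13\sum w_s\mu_s\ge1/16$.

*Case 2: $\mu=\mu_s>2h_s$ for some $s\in S$.* We have $s-\mu+B_i(s-\mu)-\nu\ge1$, where the left side is infinite if $s\le\mu$. For $0\le d\le\mu$, (2.6) therefore gives $h'_{s+d}\ge\mu+1+d$. On the other hand, $h_{s+d}\le h_s+d$. Hence
$$D\ge\sum_{d=0}^{\mu}\Big(\frac1{h_s+d}-\frac1{\mu+1+d}\Big)\ge\ln\frac{h_s+\mu+1}{h_s}-1\ge\ln3-1>\frac1{16}.\qquad\square$$

**Theorem 2.1** *Let the assumptions of Section 1.1 hold, and let a gauge for $64m$ steps with constant $\Lambda$ be given. Layered shifting produces at least $m$ quiet controls, using $64m$ products with $F$ and $64m$ with $F^T$. For every $\delta>0$ and $0<t\le m\delta$, the $\delta$-trajectory of the retained controls satisfies $x_\delta(t)/t\in M$ and*
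$$J(x_\delta(t)/t)\le J^0,\qquad|Fx_\delta(t)/t-b|^2\le\min\Big\{K_F^2,\ \frac{100\Lambda^2}{m^2}\Big\}\,\frac\delta t. \tag{2.7}$$

**Proof.** The choice $\nu'=0$ gives $\Psi_1\ge-2m$. By Lemma 2.3, $\Psi_{k+1}\ge-2m+4m=2m$. The definition of the potential gives $\Psi_{k+1}<m+B_{k+1}(m)$. Thus $B_{k+1}(m)>m$.

So more than $m$ quiet controls satisfy $J\le\ell_{k+1}(m)\le J^0$. In particular, every retained control has $J\le J^0$. The ratio $x_\delta(t)/t$ is a convex combination of retained controls, which proves the inclusion and the first inequality.

Let $t_j\le\delta$ be the time spent on the retained control $u_j$ up to time $t$. Then $\sum t_j=t$, and orthogonality gives
$$|Fx_\delta(t)-tb|^2=\sum t_j^2|z_j|^2\le\delta t\,\min\{K_F^2,4\theta^2\}.$$
Divide by $t^2$ and substitute $2\theta=10\Lambda/m$. $\square$

Taking $t=m\delta$ and the gauges of Lemmas 1.1 and 1.2, we obtain the main estimate.

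**Corollary 2.1** *Under the assumptions of Section 1.1, for each $m\ge1$, a total of $128m$ products suffices to find $x\in M$ with*
$$J(x)\le J^0,\qquad|Fx-b|\le K_F\min\{m^{-1/2},\ 10\sqrt n\,m^{-3/2}\}.$$
*If $M$ is the convex hull of $N\ge2$ given points, $\sqrt n$ can be replaced by $8\ln N$.*

**Remark 2.3** In [1], the distance to the solution set and the lower estimate for $J$ are derived from (1.2) alone. They carry over with the smaller discrepancy (2.7). Of the objective, our proof uses only continuity and convexity of its sublevel sets.

**Example 2.1** Consider a linear or convex quadratic program on a parallelepiped with center $\bar u$ and half-widths $R_1,\dots,R_n>0$. In Lemma 1.1 one may take the uniform measure on the vertices, so that $C=\operatorname{diag}(R_j^2)$. Problem (2.1) then adds to the aggregated equations a single bound on $\sum_j(u^{(j)}-\bar u^{(j)})^2/R_j^2$.

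**Example 2.2** Let the program be posed on $M=\{x\ge0:\ \sum_jx^{(j)}\le R\}$. This set has $n+1$ vertices. Corollary 2.1 gives $J(x)\le J^0$ and $|Fx-b|\le80K_F\ln(n+1)\,m^{-3/2}$.

**Example 2.3** Let $M$ lie in the ball with center $\bar u$ and radius $R$, and let $A>0$ be a known bound for the spectral norm of $F$. Take $P=M$, $\Omega=|u-\bar u|^2/R^2$ and $q_e=1/k$. Then
$$e^TF(u'-u)\le2AR\sqrt{\Delta(u',u)}\le AR\sqrt k\,\big(\Delta(u',u)+1/k\big).$$
This is a gauge with $\Lambda=AR\sqrt k$. Theorem 2.1 gives $J(x)\le J^0$ and $|Fx-b|\le80AR/m$, which is the level-set rate without its logarithm.

## 3 Limits of Accuracy

### 3.1 Problem

A *$k$-round method* is given $J$, $M$, $b$ and $K_F$. In round $t=1,\dots,k$ it chooses arbitrary $x_t\in\mathbf R^n$ and $\zeta_t\in\mathbf R^r$, and receives $Fx_t$ and $F^T\zeta_t$. It then outputs a point $x_{k+1}$. All choices are deterministic functions of the information received. This includes every deterministic method with at most $k$ products.

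We use a chain of equations revealed one at a time, as in Nemirovsky [14] and in [7]. The new part is the set $M$. It is fixed before the method is chosen, contains a solution of every chain we need, and keeps $K_F$ small.

Throughout this section, $n\ge2$, $k\ge1$, and
$$L=k+1,\qquad\eta=\sqrt{\frac{L\ln n}n}\le\frac1{40}. \tag{3.1}$$
In particular, $n>2000$ and $2L\le n$.

### 3.2 A Tree of Vectors

Consider words in the alphabet $\{1,\dots,n\}$. A *leaf* is a word $\omega$ of length $L$, and $\omega|j$ is its prefix of length $j$. The *children* of a shorter word are its $n$ extensions by one letter.

**Lemma 3.1** *There are vectors $a_\omega\in\mathbf R^n$, indexed by the nonempty words of length at most $L$, with the following properties.*

1) *For each word of length less than $L$, including the empty word, the vectors $a$ of its children satisfy $\sum aa^T\preceq9I$.*

2) *For any two leaves, the Gram matrix of the vectors indexed by their distinct nonempty prefixes is within $9\eta$ of the identity in the spectral norm.*

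**Proof.** Take the vectors independent, with distribution $N(0,I/n)$. We use the following bound of Davidson and Szarek [15, Theorem II.13]. For an $n\times d$ matrix with such columns and $d\le n$, all singular values lie within $\sqrt{d/n}+t$ of $1$ with probability at least $1-2\exp(-nt^2/2)$.

Take $t=3\eta$. At most $2n^{2L}$ matrices occur in the statement, and the bound fails for each with probability at most $2n^{-9L/2}$. So it holds for all of them in some realization.

For the children of a word, the largest singular value is at most $2+3\eta\le3$. For two leaves, $d\le2L$ and $\sqrt{d/n}\le\eta$, so the singular values are within $4\eta$ of $1$. Their squares are within $8\eta+16\eta^2\le9\eta$ of $1$. $\square$

Fix these vectors. For each leaf put $u_\omega=\sum_{j=1}^La_{\omega|j}$, and define
$$\beta=20\eta\sqrt L,\qquad M=\operatorname{conv}\{u_\omega\}+\{v:\ |v|\le2\beta\}. \tag{3.2}$$
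Let $\chi^l\in\mathbf R^L$ have its first $l$ coordinates equal to $1$ and the others equal to $0$. Suppose that the longest common prefix of leaves $\omega$ and $\omega'$ has length $l$. Apply assertion 2 to the indicator vector of the prefixes of $\omega'$. Since $9\eta\le1/4$, we obtain
$$\tfrac34\le|a_{\omega|j}|^2\le\tfrac54,\qquad|u_{\omega'}|^2\le\tfrac54L,\qquad\Big|\big(a_{\omega|j}^Tu_{\omega'}\big)_{j=1}^L-\chi^l\Big|\le9\eta\sqrt L. \tag{3.3}$$

The next lemma selects a path that stays away from given subspaces. It uses the trace exponential as in Wigderson and Xiao [16].

**Lemma 3.2** *Let subspaces $X_1,\dots,X_L$ of dimension at most $2L$ be presented one at a time, each possibly depending on the earlier choices. One can choose the $t$-th letter of a leaf $\omega$ after seeing $X_t$ so that the projections $d_t$ of $a_{\omega|t}$ onto $X_t$ satisfy*
$$|d_t|^2\le\tfrac14,\qquad\sum_{t=1}^L(d_t^Tu)^2\le81\eta^2|u|^2\quad(u\in\mathbf R^n).$$

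**Proof.** Put $\lambda=54L/n\le1/4$ and
$$E_t=\exp\Big(\lambda^{-1}\sum_{j\le t}d_jd_j^T\Big),\qquad E_0=I.$$
Let $\Pi$ be the orthogonal projector onto $X_t$. By assertion 1 of Lemma 3.1, the mean of $|\Pi a|^2$ over the $n$ available children is at most $18L/n$. The mean of $(\Pi a)^TE_{t-1}\Pi a$ is at most $9\operatorname{tr}E_{t-1}/n$.

Each quantity exceeds three times its bound for at most a third of the children. Choose a child for which neither does. Then
$$|d_t|^2\le\lambda,\qquad d_t^TE_{t-1}d_t\le27\operatorname{tr}E_{t-1}/n.$$
The first inequality gives $\exp(d_td_t^T/\lambda)\preceq I+2d_td_t^T/\lambda$. The Golden–Thompson inequality states that $\operatorname{tr}\exp(U+V)\le\operatorname{tr}(\exp U\exp V)$ for symmetric $U,V$. It yields
$$\operatorname{tr}E_t\le\operatorname{tr}E_{t-1}+\frac2\lambda\,d_t^TE_{t-1}d_t\le\Big(1+\frac1L\Big)\operatorname{tr}E_{t-1}.$$
Thus $\operatorname{tr}E_L\le3n$. The largest eigenvalue of $\sum d_td_t^T$ is therefore at most $\lambda\ln(3n)\le81\eta^2$. $\square$

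### 3.3 Lower Estimate

**Theorem 3.1** *Let (3.1) hold, let $r\ge2k+1$, and let $J=0$. Let $M$ be the set (3.2). For every $K_F>0$ and every $k$-round method there are $F$ and $b$ such that (1.1) is feasible, $|Fu-b|\le K_F$ on $M$, and*
$$|Fx_{k+1}-b|\ge\frac{K_F}{\sqrt{k+1}\,\big(1+160(k+1)\sqrt{\ln n/n}\big)}.$$

**Proof.** Rescaling $F$ and $b$, we may assume that $K_F=1+8\beta$. This number equals $1+160L\sqrt{\ln n/n}$. It remains to force a discrepancy of at least $L^{-1/2}$.

*Construction.* Let $b=y_1$ be a unit vector and $g_0=0$. When the method presents $x_t$, for $t=1,\dots,L$, put
$$X_t=\operatorname{span}\{x_1,\dots,x_t,g_1,\dots,g_{t-1}\}.$$
Choose the next letter of $\omega$ by Lemma 3.2, and set $g_t=a_{\omega|t}-d_t$. For $t\le k$, also choose a unit vector $y_{t+1}$ orthogonal to $y_1,\dots,y_t,\zeta_1,\dots,\zeta_t$. This is possible because $r\ge2k+1$. The matrix is
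$$F=\sum_{j=1}^Ly_j(g_j-g_{j-1})^T.$$
We have $g_j^Tx_t=0$ for $j\ge t$ and $y_j^T\zeta_t=0$ for $j>t$. Hence only the terms with $j\le t$ contribute to $Fx_t$ and $F^T\zeta_t$. These terms are known in round $t$, so all answers agree with the final $F$.

The vectors $g_j$ are pairwise orthogonal. By (3.3) and Lemma 3.2, $1/2\le|g_j|^2\le5/4$. For $u\in\mathbf R^n$, put $c(u)=(g_j^Tu)_{j=1}^L$. The vector $Fu-b$ lies in the span of the orthonormal system $y_1,\dots,y_L$, with coordinates
$$c_1(u)-1,\quad c_2(u)-c_1(u),\quad\dots,\quad c_L(u)-c_{L-1}(u). \tag{3.4}$$
Let $\omega'$ be a leaf whose longest common prefix with $\omega$ has length $l$. By (3.3) and Lemma 3.2,
$$|c(u_{\omega'})-\chi^l|\le9\eta\sqrt L+9\eta\sqrt{5L/4}\le\beta. \tag{3.5}$$

*Feasibility.* Put $\gamma=c(u_\omega)-\chi^L$ and
$$x^0=u_\omega-\sum_j\gamma_j\,g_j/|g_j|^2.$$
By (3.5), the subtracted vector has length at most $\sqrt2\,\beta$, so $x^0\in M$. Since $c(x^0)=\chi^L$, all coordinates (3.4) vanish at $x^0$.

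*The bound on $M$.* Let $u=u_{\omega'}+v$ with $|v|\le2\beta$. Then $|c(v)|\le3\beta$, so $|c(u)-\chi^l|\le4\beta$. With $\chi^l$ in place of $c(u)$, the vector (3.4) has length at most $1$. Taking successive differences at most doubles the length of the error. Hence $|Fu-b|\le1+8\beta=K_F$. Convexity extends this to all of $M$.

*The output.* Since $g_L^Tx_L=0$, the $L$ coordinates (3.4) at $u=x_L=x_{k+1}$ sum to $-1$. Therefore $|Fx_{k+1}-b|\ge L^{-1/2}$. $\square$

Consider the $k$-round methods that always return $x\in M$ with $J(x)\le J^0$. Let $\mathcal E(n,k)$ be the infimum, over these methods, of the worst ratio $|Fx-b|/K_F$ over all problems of Section 1.1 in $\mathbf R^n$, with $r$ arbitrary.

**Corollary 3.1** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$, $k\ge1$ and $1600(k+1)\ln n\le n$,*
$$c_1\min\Big\{\frac1{k^{1/2}},\ \frac{\sqrt{n/\ln n}}{k^{3/2}}\Big\}\le\mathcal E(n,k)\le c_2\min\Big\{\frac1{k^{1/2}},\ \frac{\sqrt n}{k^{3/2}}\Big\}.$$
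*The upper bound holds for all $n,k\ge1$.*

**Proof.** The lower bound is Theorem 3.1. For $k\ge128$, apply Corollary 2.1 with $m=\lfloor k/128\rfloor$. For $k<128$, return a minimizer of $J$ over $M$. $\square$

**Remark 3.1** In the worst case, the rate $k^{-1/2}$ of half-space shifting is thus optimal in order up to $k\approx\sqrt{n/\ln n}$, and it is not optimal once $k$ is much larger than $\sqrt n$. The factor $\sqrt{\ln n}$ between the two bounds remains open. Theorem 3.1 makes no claim about randomized methods.
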